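# ON THE ACCURACY WITH WHICH THE DIMENSION OF A MULTITYPE BOOLEAN MODEL CAN BE ESTIMATED

Claude

*Autonomous unpublished manuscript*

> Hall and Polzehl assigned a dimension $D\in(1,2)$ to planar Boolean models with infinitely many small grains. The error bound for their estimator at resolution $\varepsilon$ is never smaller than $\varepsilon^{1/2}$. We determine how far it can be improved. Suppose that grain scales have a power-law density, with relative error $O(r^\rho)$ at scale $r$, and that the grains satisfy the tube condition of Hall and Polzehl. Then, on the event that the vacant area is bounded away from zero, the minimax rate is $\varepsilon^{\min(\rho,D/2)}$. It is attained from a single binary image, without knowledge of the grain shapes. The tube condition cannot be relaxed to a bound on perimeter: for $\rho\ge1$ the minimax rate from an image then drops to $\varepsilon^{D-1}$. We also find the optimal rates when the pattern is inspected at $n$ sequentially chosen points. For discs with exactly power-law radii we obtain the best constant in that problem, which is determined by the regular hexagon.

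*AMS subject classifications.* Primary 62M30, 62C20; secondary 60D05, 62L05.

*Key words and phrases.* Boolean model, fractal dimension, minimax lower bound, perimeter, sequential design.

## 1. Introduction

When a pattern is built from particles of widely differing sizes, the exponent that governs the abundance of small particles is a natural summary of its roughness. Hermann and Ohser (1993) used such an exponent to describe rust. Hall and Polzehl (1996) formalized it as the dimension $D$ of a multitype Boolean model, in which grains of scale exceeding $s$ have intensity of order $s^{-D}$. Estimating $D$ is awkward because only one bounded region is seen, the grains hide one another and their shapes are unknown.

Hall and Polzehl estimate $D$ from the areas of tubes, of width comparable to $\varepsilon$, around the pattern visible at resolution $\varepsilon$. If the power law holds with relative error of order $r^\rho$ at scale $r$, where $0<\rho<D-1$, their Section 2.3 gives an error of order
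$$\varepsilon^{2-D}+\varepsilon^{\rho}.\tag{1.1}$$
The first term is caused by overlap. The bound is never smaller than $\varepsilon^{1/2}$, and it degenerates at both ends of the range of $D$. We know of no better published rate for this problem, and of no lower bound.

We show that the best possible rate is $\varepsilon^{\min(\rho,D/2)}$. Thus overlap costs nothing in rate, and for an accurate power law the error is of smaller order than $\varepsilon^{1/2}$ for every $D$. The rate is attained by counting vacant blocks of pixels whose side is about $\varepsilon^{D/2}$, much larger than the resolution. Apart from boundedness and nondegeneracy, the only geometric assumption is that of Hall and Polzehl: the outer tube of width $t$ around a grain has area $O(t)$.

That assumption resembles a bound on perimeter, but the two have different statistical consequences. We construct grains of bounded perimeter such that a single large grain imitates a change in $D$. For $\rho\ge 1$ the optimal rate from a binary image is then only $\varepsilon^{D-1}$.

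We also allow the observer to inspect $n$ points, each chosen in the light of earlier findings. Under the tube condition, and for an accurate power law, this does not improve on the rate for a square grid. For discs with exactly power-law radii we find the best constant over all such strategies.

Section 2 describes the models, the estimator and the results. Section 3 evaluates the bounds numerically, and Section 4 contains the proofs.

Inference from vacancy frequencies is standard for ordinary Boolean models; see Hall (1988) and Molchanov (1997). Biermé, Demichel and Estrade (2013) estimate the exponent of a power-law ball model when the number of balls covering each point is observed, and Spodarev, Straka and Winter (2015) study consistent estimation of dimension from digital images. Our perturbation of a power law follows Hall and Welsh (1984). There is a close analogy with the jump activity index of a Lévy process, for which Aït-Sahalia and Jacod (2009) compare two scales and Mies (2020) removes bias by matching exact moments. We use both devices. Lemma 4.1 is an application of the stopping-set property of Poisson processes [cf. Zuyev (1999)], and the hexagon enters through a theorem of L. Fejes Tóth [see Gruber (1999)].

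## 2. Multitype Boolean models and optimal rates

### 2.1. Models and observation schemes

Write $\|\cdot\|$ for area, $|\cdot|$ for Euclidean length, $B(x,r)$ for a closed disc and $S^t$ for the set of points within distance $t$ of $S$. The region of observation is $\mathcal R=[0,1]^2$.

A multitype Boolean model is a Poisson process of triples $(y,r,S)$ with intensity $dy\,\Lambda(dr)\,Q(dS)$. Each triple gives a grain $y+rS$ with germ $y$ and scale $r$. Let $Z_\tau$ be the union of the grains with $r>\tau$, let $Z=Z_0$, and let $V=\|\mathcal R\setminus Z\|$ be the vacant area.

Fix $1<D_1<D_2<2$, $\rho>0$ and $C_0\ge100$. We assume that, for some $D\in[D_1,D_2]$ and $\kappa\in[C_0^{-1},C_0]$,
$$\Lambda(dr)=r^{-D-1}f(r)\,dr\ \text{ and }\ |f(r)-\kappa|\le C_0r^\rho\ \text{ on }(0,1],\qquad\int_{(1,\infty)}r^4\,\Lambda(dr)\le C_0.\tag{2.1}$$
Under $Q$, the set $S$ is a compact subset of $B(0,1)$ with $E\|S\|\ge C_0^{-1}$. Let $\mathcal M(\rho)$ be the class of such models for which, with probability 1,
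$$\|S^t\setminus S\|\le C_0t\qquad(0<t\le1).\tag{2.2}$$
These are uniform versions of the conditions of Hall and Polzehl (1996), in whose notation $D=a-1$ and $\rho=a-a_1$. We do not restrict $\rho$, and we do not require a density at scales above 1. Grains need not be convex, connected or isotropic. The discrete model of Hermann and Ohser, whose scales form a geometric sequence, is not covered.

We consider three ways of observing the pattern.

- In the *level scheme*, which is that of Hall and Polzehl, we see $Z_\tau\cap\mathcal R$ for every $\tau\ge\varepsilon$.
- In the *pixel scheme* we see $Z\cap\mathcal R\cap\varepsilon\mathbb Z^2$.
- In the *probe scheme* we choose up to $n$ points of $\mathcal R$ in turn, and learn whether each lies in $Z$. Each choice may depend on earlier answers and on auxiliary randomness.

A *procedure* is an estimator $\hat D$, together with a probing rule in the third scheme. Limits are taken as $\varepsilon\to0$ or $n\to\infty$.

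Since $\mathcal R$ may be completely covered, rates refer to the event that some of it is vacant. We call $\delta(D)$ *attainable* on a class if there is a procedure such that, for each $v>0$,
$$\lim_{c\to\infty}\limsup\ \sup P\{|\hat D-D|>c\,\delta(D),\ V>v\}=0,$$
the supremum being over the class. We call it a *lower rate* if, for some $c>0$,
$$\liminf\ \inf_{\text{procedures}}\ \sup P\{|\hat D-D|>c\,\delta(D),\ V>\tfrac12\}>0.$$
A rate with both properties is *optimal*. Put $\gamma=\min(\rho,D/2)$.

**THEOREM 2.1.** *On $\mathcal M(\rho)$, a lower rate is $\varepsilon^\gamma$ in the level and pixel schemes, and $n^{-\gamma/(2\gamma+2-D)}$ in the probe scheme. This remains true if $Q$ is fixed and known.*

### 2.2. A block estimator

Take a spacing $h>0$, a level $\tau\in[0,h/4]$ and an integer $k\ge2$. Put
$$t=kh,\qquad K=h\{0,\dots,k-1\}^2.$$
Let the base points $x_1,\dots,x_N$ be either all the points of $h\mathbb Z^2$ in $[0,1-2t]^2$, or independent uniform points of that square. Define
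$$\hat\Psi_j=\log\frac{\#\{i:x_i\notin Z_{j\tau}\}}{\#\{i:(x_i+jK)\cap Z_{j\tau}=\emptyset\}}\quad(j=1,2),\qquad\hat D(h,k)=2-\log_2\frac{\hat\Psi_2}{\hat\Psi_1}.$$
We project $\hat D(h,k)$ onto $[D_1,D_2]$, and set it equal to $D_1$ when it is undefined.

In the pixel scheme take $h=\varepsilon$ and $\tau=0$. In the level scheme take $h=4\varepsilon$ and $\tau=\varepsilon$. In both, use lattice base points and compute the pilot estimate $\tilde D=\hat D(h,2)$. The final estimate is $\hat D(h,k)$, where
$$k\text{ is the least power of 2 exceeding }h^{\tilde D/2-1}.\tag{2.3}$$

In the probe scheme take $\tau=0$, and obtain $\tilde D$ from a square grid of about $n/2$ probes. Put $\tilde\gamma=\min(\rho,\tilde D/2)$, and let $h$ be the largest power of $\frac12$ below $n^{-1/(2\tilde\gamma+2-\tilde D)}$. Choose $k$ by (2.3) and use $N=\lfloor n/(4k^2)\rfloor$ random base points.

**THEOREM 2.2.** *These procedures attain the rates in Theorem 2.1, which are therefore optimal on $\mathcal M(\rho)$. None of them uses $Q$ or $\kappa$, and those for the level and pixel schemes do not use $\rho$.*

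The reason for (2.3) is as follows. Taking logarithms removes the effect of overlap. Small grains contribute an amount of order $t^2h^{-D}$ to $\hat\Psi_j$, whereas by (2.2) the few large grains disturb it by only $O(t)$. It therefore pays to enlarge the block until $t^2h^{-D}$ is of order 1. Beyond that size, vacant blocks become rare.

Within the range $\rho<D-1$, the rate (1.1) is thus optimal exactly when $\rho\le2-D$. Formula (2.9) of Hall and Polzehl reports a stochastic error of order $\varepsilon$. We do not use that formula, and Theorem 2.1 shows that no correction of bias can give a total error of that order uniformly over the class.

When $\rho\ge D/2$ the probe rate is $n^{-D/4}$, the same as for an image with $n$ pixels. When $\rho<D/2$ it is strictly faster than for an image.

### 2.3. Grains of bounded perimeter

Let $\operatorname{Per}S$ be the perimeter of $S$, that is, the total variation of its indicator function. Condition (2.2) gives $\|(S+y)\triangle S\|\le2C_0|y|$ for $|y|\le1$, and hence
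$$\operatorname{Per}S\le4C_0.\tag{2.4}$$
Let $\mathcal M^*(\rho)$ be the larger class obtained by assuming (2.4) instead of (2.2).

**THEOREM 2.3.** *If $\rho\ge1$, the optimal rate on $\mathcal M^*(\rho)$ is $\varepsilon^{D-1}$ in the pixel scheme and $n^{-(D-1)/D}$ in the probe scheme.*

Both rates are strictly slower than on $\mathcal M(\rho)$, since $D-1<D/2$ and $(D-1)/D<D/4$ for $1<D<2$. In the example behind the lower bound, one large grain is a cloud of small ones, and the cloud supplies the difference between two power laws. Because all scales share the same $Q$, the members of the cloud must themselves be clouds, so the construction is recursive.

### 2.4. The best constant for discs

Now let $S=B(0,1)$ and $\Lambda(dr)=\kappa r^{-D-1}1(r\le1)\,dr$. The parameter $\theta=(\kappa,D)$ ranges over a compact rectangle $\Theta\subset(0,\infty)\times(1,2)$ with nonempty interior. Let $H$ be a regular hexagon of unit area centered at the origin, and put
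$$a(r)=\|H\cap B(0,r)\|,\qquad M(D)=\int_0^\infty a(r)r^{-D-1}dr,\qquad J=M''-\frac{(M')^2}{M}.$$
By the Cauchy–Schwarz inequality, $J>0$. With $\zeta$ standard normal and independent of $V$, define
$$p_\theta(z)=P_\theta\big[\,|\zeta|\le z\{\kappa J(D)V^{1-D/2}\}^{1/2}\big].$$

**THEOREM 2.4.** *For this disc model, in the probe scheme, and for every $z>0$,*
$$\lim_{n\to\infty}\ \sup_{\text{procedures}}\ \inf_{\theta\in\Theta}\big[P_\theta\{n^{D/4}|\hat D-D|\le z\}-p_\theta(z)\big]=0.$$

In this sense $n$ probes yield information $\kappa J(D)V^{1-D/2}n^{D/2}$ about $D$, and no more. The bound is approached by locating the vacant region, covering it with a triangular lattice of probes and measuring the small discs that the lattice detects.

## 3. Numerical results

Polar coordinates give
$$M(D)=\frac1D\int_H|x|^{-D}dx=\frac{12^{(2+D)/4}}{D(2-D)}\int_0^{\pi/6}(\cos\phi)^{D-2}d\phi.$$
Table 1 lists $J(D)$ and the exponents of $\varepsilon$ in the various rates, at the four dimensions simulated by Hall and Polzehl. For (1.1) we give the supremum of the exponent over their range of $\rho$. The other columns assume $\rho\ge1$ and $n=\varepsilon^{-2}$. The entries come from the asymptotic formulae; we have not studied finite-sample performance.

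TABLE 1. *Exponents of $\varepsilon$, and the constant $J(D)$*

| $D$ | Bound (1.1) | $\mathcal M$, all schemes | $\mathcal M^*$, pixels | $\mathcal M^*$, probes | $J(D)$ |
|---|---|---|---|---|---|
| 1.1 | 0.10 | 0.550 | 0.10 | 0.182 | 7.8 |
| 1.25 | 0.25 | 0.625 | 0.25 | 0.400 | 10.5 |
| 1.5 | 0.50 | 0.750 | 0.50 | 0.667 | 28.0 |
| 1.75 | 0.25 | 0.875 | 0.75 | 0.857 | 203 |

## 4. Proofs of Theorems 2.1–2.4

### 4.1. Preliminaries

Constants $C$ and order symbols are uniform over the class under discussion. We use three standard facts about perimeter [Ambrosio, Fusco and Pallara (2000), Chapter 3].

- It is subadditive under finite unions and differences, and lower semicontinuous under $L^1$ convergence of indicators.
- It satisfies $\|(A+y)\triangle A\|\le|y|\operatorname{Per}A$.
- On any square, the $L^2$ distance of a function from its mean is at most an absolute constant times its total variation (the Poincaré–Sobolev inequality).

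The expected number of grains covering exactly one of $x$ and $x'$ is at most $C\int\min(r^2,r|x-x'|)\,\Lambda(dr)$. The expected number covering $x$ and having scale at most $\tau$ is at most $\pi\int_0^\tau r^2\,\Lambda(dr)$. Hence, for all our models and for $|x-x'|+\tau\le1$,
$$P\{1(x\in Z_\tau)\ne1(x'\in Z)\}\le C(|x-x'|+\tau)^{2-D}.\tag{4.1}$$

Poisson processes with finite intensities $\nu$ and $w\nu$ have Hellinger affinity $\exp\{-\frac12\int(w^{1/2}-1)^2d\nu\}$. Their total variation distance therefore satisfies
$$d_{TV}^2\le\int(w-1)^2d\nu.\tag{4.2}$$

The next lemma reduces all probing rules to one nonsequential experiment.

**LEMMA 4.1.** *Fix $Q$ and $U\subseteq\mathcal R$. Suppose that $E\|\bigcup_{i\le n}(x_i-rS)\|\le A(r)$ for all $x_1,\dots,x_n\in U$ and all scales $r$ in the model. For any probing rule confined to $U$, the record of probes and answers can be simulated, without knowledge of $\Lambda$, from a Poisson process with intensity $A(r)\Lambda(dr)$.*

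PROOF. Condition on the auxiliary randomness of the rule. Let $\mathcal X_i$ be the set of triples whose grain contains the probe $x_i$ but no earlier probe. Put $A_0=0$ and $A_i(r)=E\|\bigcup_{j\le i}(x_j-rS)\|$, where the expectation is over $S$ only.

The restriction of the model to $\mathcal X_1\cup\dots\cup\mathcal X_i$ determines the first $i$ answers, and hence $\mathcal X_{i+1}$. By induction, given that restriction, the rest of the model is Poisson with its original intensity. Thus, given the past, the scales in $\mathcal X_i$ form a Poisson process with intensity $(A_i-A_{i-1})\,d\Lambda$. Given these scales, the pairs $(y,S)$ are independent, with laws that do not involve $\Lambda$.

Now attach to each point $r$ of the given process an independent uniform mark $u\in[0,A(r)]$. The pairs $(r,u)$ are Poisson with intensity $\Lambda(dr)\,du$ under the graph of $A$. At step $i$ use the points with $A_{i-1}(r)<u\le A_i(r)$, generate their pairs $(y,S)$, and answer the probe from the grains generated so far. These strips lie under the graph because $A_n\le A$. The same induction shows that each step has the required conditional law. ∎

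### 4.2. Proof of Theorem 2.1

We use the following form of the two-point argument. Suppose that two models have dimensions differing by $\delta$, and condition each on an event of probability at least $p_0$. Suppose that the conditional laws of the data are within $\frac14$ in total variation, and that $\{V\le\frac12\}$ has conditional probability at most $\frac18$ in each model. The two conditional probabilities of $\{|\hat D-D|\ge\delta/2\}$ add up to at least $\frac34$. So in one of the models
$$P\{|\hat D-D|\ge\delta/2,\ V>\tfrac12\}\ge p_0/4.\tag{4.3}$$
Below, $\delta$ is a multiple of a power of $\varepsilon$ or $n^{-1}$. The rates evaluated at the two dimensions are then asymptotically equal.

Fix $D_0\in(D_1,D_2)$ and let $\Lambda_0(dr)=r^{-D_0-1}dr$ on $(0,1]$. For small $h$ and $\delta$ with $\delta\log h\to0$, put
$$w(r)=b\,(r/h)^\delta,\qquad b=1+\delta/(2-D_0).$$
On $(0,1]$ we have $w\le2$ and
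$$|w(r)-1|\le C\delta\{1+|\log(r/h)|\},\qquad\int_0^hr^2w\,d\Lambda_0=\int_0^hr^2\,d\Lambda_0.\tag{4.4}$$

Let $\Lambda_1=w\Lambda_0$. Let $\Lambda_2$ agree with $\Lambda_1$ on $(0,h]$ and with $\Lambda_0$ on $(h,1]$. Both have dimension $D_0-\delta$ and $\kappa=bh^{-\delta}\to1$. The measure $\Lambda_1$ is an exact power law. For $\Lambda_2$ and $r>h$,
$$|f(r)-\kappa|=bh^{-\delta}-r^{-\delta}\le C\delta\{1+\log(r/h)\}\le C\delta(r/h)^\rho.$$
So $\Lambda_2$ satisfies (2.1) if $\delta\le ch^\rho$ with $c$ small.

Fix $s\in(0,1)$ with $2\pi\int_0^sr^2d\Lambda_0\le\frac1{32}$. Let $\mathcal E$ be the event that no germ with scale in $(s,1]$ lies within distance 1 of $\mathcal R$. Its probability is bounded away from zero. Given $\mathcal E$, the pattern in $\mathcal R$ is that of the model restricted to scales in $(0,s]$. Markov's inequality then gives $P(V\le\frac12\mid\mathcal E)\le\frac1{16}$. It remains to compare the restricted models.

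*Case $\rho\ge D_0/2$.* Compare $\Lambda_0$ with $\Lambda_1$, taking $\delta=ch^{D_0/2}$. In the probe scheme let $h=n^{-1/2}$ and apply Lemma 4.1 with $A(r)=\min(\pi nr^2,9)$. By (4.2) and (4.4),
$$d_{TV}^2\le C\delta^2h^{-D_0}=Cc^2.$$
The pixel scheme is a particular probing rule with $n\asymp\varepsilon^{-2}$. In the level scheme let $h=\varepsilon$. The data are determined by the triples with $r>h$ and $y\in[-1,2]^2$, and (4.2) gives the same bound.

*Case $\rho<D_0/2$.* Compare $\Lambda_0$ with $\Lambda_2$, taking $\delta=ch^\rho$. In the probe scheme, Lemma 4.1 gives
$$d_{TV}^2\le\pi n\int_0^h(w-1)^2r^2\,d\Lambda_0\le C\delta^2nh^{2-D_0}.\tag{4.5}$$
This is $Cc^2$ when $h=n^{-1/(2\rho+2-D_0)}$.

In the other two schemes take $h=\varepsilon/3$. In the level scheme the data then have the same law under both models. In the pixel scheme, a grain of scale at most $h$ covers at most one pixel. Such grains therefore cover the pixels independently, each with probability $1-\exp(-E\|S\|\int_0^hr^2d\Lambda)$. By (4.4), the two laws are again the same.

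In every case (4.3) applies when $c$ is small. ∎

### 4.3. Proof of Theorem 2.2

We first take $h\to0$, $k$ and $N\to\infty$ to be nonrandom, with
$$\psi=k^2h^{2-D}=t^2h^{-D}$$
bounded. Steps 1–3 hold on $\mathcal M(\rho)$, and also on $\mathcal M^*(\rho)$ when $k=2$.

*Step 1: scaling and bias.* Fix $j\in\{1,2\}$ and let $\mu$ be the intensity measure of the grains with scale exceeding $j\tau$. Let $\mathcal F_x$ be the set of grains containing $x$. Let $\mathcal G_x$ be the set of grains that meet $x+jK$ but do not contain $x$. Then
$$\Psi_j:=\mu(\mathcal G_x)=\int_{r>j\tau}\phi_j(r)\,\Lambda(dr),\qquad\phi_j(r)=E\|(jK-rS)\setminus(-rS)\|.$$
The set $jK$ has $k^2$ points, contains 0 and has diameter at most $3t$. Therefore
$$\phi_j(r)\le C\min\{k^2r^2,\ t(t+r)\}.\tag{4.6}$$
The second bound is immediate for $r\le3t$. For $r>3t$ it follows from (2.2), or from (2.4) when $k=2$.

For $jh/4<r<jh/2$ the $k^2$ translates of $-rS$ are disjoint, so that $\phi_j(r)=(k^2-1)r^2E\|S\|$. Together with (4.6), this gives $\Psi_j\asymp\psi$.

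Put $\Psi_j^0=\kappa\int_{j\tau}^\infty\phi_j(r)r^{-D-1}dr$. Since $\phi_2(2r)=4\phi_1(r)$, we have the exact identity
$$\Psi_2^0=2^{2-D}\Psi_1^0.\tag{4.7}$$
Split the integrals at $h$, $t$ and 1, and use (2.1) and (4.6). For $0<\alpha\le\min(\rho,1)$ this yields
$$|\Psi_j-\Psi_j^0|\le C\Big(\psi h^\alpha+t\int_t^1r^{\alpha-D}dr+t\Big).\tag{4.8}$$

*Step 2: variance.* The variables
$$Y_x=1\{(x+jK)\cap Z_{j\tau}=\emptyset\}-e^{-\Psi_j}1(x\notin Z_{j\tau})$$
have mean zero. Put
$$c_1=\mu(\mathcal G_x\cap\mathcal F_{x'}),\qquad c_2=\mu(\mathcal G_{x'}\cap\mathcal F_x),\qquad c_3=\mu(\mathcal G_x\cap\mathcal G_{x'}).$$
The product $Y_xY_{x'}$ vanishes unless no grain of the process lies in $\mathcal F_x\cup\mathcal F_{x'}$. Given that event, $Y_x$ has mean $e^{c_1-\Psi_j}-e^{-\Psi_j}\in[0,c_1]$, and similarly $Y_{x'}$ has mean in $[0,c_2]$. Their conditional covariance is a probability multiplied by $1-e^{-c_3}$. Hence
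$$E(Y_xY_{x'})\le c_1c_2+c_3,\qquad E(Y_x^2)\le\Psi_j.\tag{4.9}$$

Let $\nu$ be the uniform distribution on the lattice base points, or on $[0,1-2t]^2$ in the random case. We show that $c_1c_2$ and $c_3$ both have $\nu\times\nu$ average $O(t^2)$.

Pairs with $d=|x-x'|\le6t$ have mass $O(t^2)$, and $c_1c_2$ is bounded. If $d>6t$, a grain counted in $c_1$ or $c_2$ has scale at least $d/4$. Then (4.6) gives $c_1c_2\le Ct^2d^{2-2D}$. Since $2D-2\le2D_2-2<2$, the average of $c_1c_2$ is $O(t^2)$.

The average of $c_3$ equals $\int\nu(E_T)^2\mu(dT)$, where $E_T=(T-jK)\setminus T$. Grains with $r\le4t$ have $\nu(E_T)\le Ct^2$. Since $\int\nu(E_T)\,\mu(dT)=\Psi_j$, they contribute $O(t^2)$. For $r>4t$ and fixed $S$, we claim that
$$\text{the mean of }\nu(E_T)^2\text{, as the germ ranges over a cell of }h\mathbb Z^2\text{, is at most }Ct^2r^2.\tag{4.10}$$
Germs with $\nu(E_T)>0$ lie in a square of area $O\{(1+r)^2\}$. Granted (4.10), these grains therefore contribute at most $Ct^2\int(1+r)^2r^2\,\Lambda(dr)=O(t^2)$.

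When $\nu$ is continuous, (4.10) follows from $\|E_T\|\le Ctr$. In the lattice case put $\Delta(A)=h^2\#(A\cap h\mathbb Z^2)-\|A\|$. On $(0,h)^2$ the function $u\mapsto\#\{(A+u)\cap h\mathbb Z^2\}$ has mean $h^{-2}\|A\|$ and total variation at most $\operatorname{Per}A$. By the Poincaré–Sobolev inequality,
$$h^{-2}\int_{(0,h)^2}\Delta(A+u)^2du\le Ch^2(\operatorname{Per}A)^2.$$
If $k=2$, apply this to $A=E_T$, whose perimeter is $O(r)$. For general $k$ under (2.2), apply it to $A=T$ and use
$$h^2\#(E_T\cap h\mathbb Z^2)\le h^2\#(T^{3t}\cap h\mathbb Z^2)-h^2\#(T\cap h\mathbb Z^2)\le\|T^{4t}\setminus T\|-\Delta(T).$$
This proves (4.10).

Write $\bar Y=N^{-1}\sum Y_{x_i}$. Allowing for the diagonal terms when the base points are random, we obtain
$$E(\bar Y^2)\le C(t^2+\psi/N).$$

*Step 3: the error of $\hat D(h,k)$.* Let $\bar I$ be the proportion of base points outside $Z_{j\tau}$. Then $E|\bar I-V|\to0$. In the lattice case this follows from (4.1), on comparing each base point with the points of its cell. In the random case it follows from (4.1) and Chebyshev's inequality.

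Now $e^{-\hat\Psi_j}-e^{-\Psi_j}=\bar Y/\bar I$. So on $\{V>v\}$ we have $\hat\Psi_j-\Psi_j=O_p\{t+(\psi/N)^{1/2}\}$. By (4.7) and (4.8), on that event,
$$\hat D(h,k)-D=O_p\Big\{h^\alpha+\frac t\psi\Big(1+\int_t^1r^{\alpha-D}dr\Big)+(N\psi)^{-1/2}\Big\},\tag{4.11}$$
whenever the right-hand side tends to zero.

*Step 4: tuning.* With $k=2$, lattice base points and $\alpha=\min\{\rho,(D_1-1)/2\}$, formula (4.11) gives $\tilde D-D=O_p(h^\alpha)$. The pilot error is thus $o_p(1/|\log\varepsilon|)$, or $o_p(1/\log n)$ in the probe scheme.

Consequently, on $\{V>v\}$ and outside an event of vanishing probability, the selected pair $(h,k)$ lies in a nonrandom set of bounded size. Every pair in that set has $\psi\asymp1$, that is, $t\asymp h^{D/2}$. In the probe scheme it also has $h\asymp n^{-1/(2\gamma+2-D)}$. By a union bound it suffices to treat each pair separately.

Take $\alpha=\gamma$. Since $\gamma\le D/2$ and $t\ge h$,
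$$t\int_t^1r^{\gamma-D}dr\le t\,h^{\gamma-D/2}\int_0^1r^{-D/2}dr\le Ch^\gamma.$$
Also $N\asymp h^{-2}$ in the lattice case, and $N\asymp nh^{2-D}\asymp h^{-2\gamma}$ in the probe scheme. So (4.11) is $O_p(h^\gamma)$, as required. ∎

### 4.4. Proof of Theorem 2.3

*Attainability.* Take $k=2$ and $\alpha=D/2$ in (4.11). The error is
$$O_p\{h^{D-1}+(Nh^{2-D})^{-1/2}\}.$$
In the pixel scheme this is $O_p(\varepsilon^{D-1})$. In the probe scheme use the pilot $\tilde D$ as before, a dyadic $h\asymp n^{-1/\tilde D}$ and $N=\lfloor n/16\rfloor$ random base points. The argument of Step 4 gives the rate $n^{-(D-1)/D}$.

*The grain distribution.* Use the notation of Section 4.2, with $\delta=ch^{D_0-1}$. Since $w\ge1$ on $(h,s]$, there is a Poisson process $\Pi$ of pairs $(y_i,r_i)$ on $B(0,4)\times(h,s]$ with intensity $dy\,(w-1)\,d\Lambda_0$. It is finite, and by (4.4),
$$P\Big(\sum r_i>1\Big)\le16\pi\int_h^sr(w-1)\,d\Lambda_0\le C\delta h^{1-D_0}=Cc.\tag{4.12}$$
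Let $\Pi'$ equal $\Pi$ if $\sum r_i\le1$, and be empty otherwise. We construct $S$ so that
$$10\,S=B\big((8,0),1\big)\cup\bigcup_{(y_i,r_i)\in\Pi'}(y_i+r_iS_i),\tag{4.13}$$
where, given $\Pi'$, the $S_i$ are independent copies of $S$.

Take a random tree whose vertices carry independent copies of $\Pi'$, with one child for each point. Place $B(0,1)$ at every vertex of generation $m$, and apply (4.13) back to the root to obtain a set $S^{(m)}$. The recursion maps subsets of $B(0,1)$ to subsets of $B(0,1)$, so the compact sets $S^{(m)}$ decrease. Their intersection $S$ satisfies (4.13), because the union there is finite.

Since $\sum r_i\le1$ at every vertex, induction gives $\operatorname{Per}S^{(m)}\le2\pi$. Hence $\operatorname{Per}S\le2\pi$. Also $\|S\|\ge\pi/100$. The law $Q$ of $S$ is therefore admissible in $\mathcal M^*(\rho)$, and we use it in both models.

*The two models.* The first has scale measure $\Lambda_1$ and dimension $D_0-\delta$. We condition it on $\mathcal E$.

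The second has scale measure $\Lambda_0$ plus an atom of mass $10^{-4}$ at $r=10$, and dimension $D_0$. We condition it on $\mathcal E$ and on the following event: exactly one germ of scale 10 lies within distance 10 of $\mathcal R$, and that germ $y$ lies in $B(0,1)$. The conditioning events have probabilities bounded away from zero.

The large grain is the translate by $y$ of the right-hand side of (4.13). The translated disc $y+B((8,0),1)$ misses $\mathcal R$, and $y+B(0,4)$ contains every point within distance 1 of $\mathcal R$. If $\Pi'$ is replaced by $\Pi$ at the root, this grain therefore acts on $\mathcal R$ exactly like an independent Boolean model with shape law $Q$ and scale measure $(w-1)\Lambda_0$ on $(h,s]$. By (4.12), the replacement changes the pattern with probability at most $Cc$.

After the replacement, the second pattern has scale measure $\Lambda_0$ on $(0,h]$ and $\Lambda_1$ on $(h,s]$. The first has $\Lambda_1$ on all of $(0,s]$. They differ only on $(0,h]$, and there they differ just as $\Lambda_0$ and $\Lambda_2$ did.

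In the pixel scheme take $h=\varepsilon/3$. As in Section 4.2, the two images have the same law. In the probe scheme take $h=n^{-1/D_0}$. Then (4.5) gives $d_{TV}^2\le Cc^2nh^{D_0}=Cc^2$. For both patterns $P(V\le\frac12)\le\frac1{16}$. Allowing for the replacement, (4.3) applies when $c$ is small. ∎

### 4.5. Proof of Theorem 2.4: the bound cannot be exceeded

We use Fejes Tóth's theorem on sums of moments [Gruber (1999)]. Let $P$ be a convex polygon with at most six sides, let $x_1,\dots,x_n$ be points of the plane and let $\chi$ be nondecreasing. Then
$$\int_P\min_i\chi(|x-x_i|)\,dx\ge n\int_{H_n}\chi(|x|)\,dx,$$
where $H_n$ is a regular hexagon of area $\|P\|/n$ centered at the origin. Taking $\chi$ to be the indicator of $(r,\infty)$ gives
$$\Big\|P\cap\bigcup_iB(x_i,r)\Big\|\le\|P\|\,a\big(r\sqrt{n/\|P\|}\big).\tag{4.14}$$

Fix $\theta$ in the interior of $\Theta$. Let $u=(u_1,u_2)$ have the uniform prior on $[-b,b]^2$, and define $\theta_{n,u}$ by multiplying the scale density by
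$$\exp\big[n^{-D/4}\{u_1-u_2\log(r\sqrt n)\}\big].$$
The new dimension is $D_{n,u}=D+u_2n^{-D/4}$. Uniformly in $u$ we have $\theta_{n,u}\to\theta$ and $n^{D_{n,u}/4}\sim n^{D/4}$.

Fix $s\in(0,1)$ and reveal all the discs of radius exceeding $s$ that meet $\mathcal R$. By (4.2), their law under $\theta_{n,u}$ converges in total variation to their law under $\theta$. We may therefore take it to be independent of $u$, at a cost of $o(1)$. Together with (4.1), and since $s$ is arbitrary, this convergence also shows that $p_{\theta_{n,u}}(z)\to p_\theta(z)$ uniformly in $u$.

Divide $\mathcal R$ into $l^2$ equal squares. Let $U$ be the union of one fixed square and all those that meet $\mathcal R\setminus Z_s$, and put $v=\|U\|$. A probe outside $U$ is known to be covered. Given the revealed discs, any rule can thus be carried out by probing the remaining discs inside $U$ only.

Let $x_1,\dots,x_n\in U$. A point of $\bigcup B(x_i,r)$ that is farther than $r$ from every grid edge lies in the same square as each $x_i$ whose disc covers it. Translate the squares of $U$, with their probes, into a single row, and apply (4.14) to the resulting rectangle. This shows that Lemma 4.1 holds with
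$$A(r)=\min\big\{\pi nr^2,\ v\,a(r\sqrt{n/v})+C_lr\big\},\qquad0<r\le s.$$

As $n\to\infty$ we have $A(y/\sqrt n)\to v\,a(y/\sqrt v)$, with the bound $A(y/\sqrt n)\le C\min(y^2,1)$. Substitute $y=r\sqrt n$ and use dominated convergence. The log-likelihood ratio of the Poisson process in Lemma 4.1 is then
$$u^T\xi_n-\tfrac12u^TI_vu+o(1),$$
uniformly in $u$, where $\xi_n$ is asymptotically $N(0,I_v)$ under $u=0$ and
$$I_v=\kappa\int_0^\infty\begin{pmatrix}1&-\log y\\-\log y&(\log y)^2\end{pmatrix}v\,a(y/\sqrt v)\,y^{-D-1}dy.$$
A further change of variable gives $1/(I_v^{-1})_{22}=\kappa J(D)v^{1-D/2}$.

The posterior of $u$ is therefore, up to $o_p(1)$ in total variation, the law $N(I_v^{-1}\xi_n,I_v^{-1})$ conditioned on $[-b,b]^2$. By Le Cam's third lemma, $I_v^{-1}\xi_n-u$ is asymptotically $N(0,I_v^{-1})$ under $u$. So the conditioning becomes negligible when $n\to\infty$ and then $b\to\infty$.

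Among intervals of a given length, the centered one has the greatest normal probability. In this double limit, the prior probability that any estimator of $u_2$ errs by at most $z+o(1)$ is thus no more than
$$P\big[|\zeta|\le z\{\kappa J(D)v^{1-D/2}\}^{1/2}\big].$$

Average over the finitely many values of $v$. As $l\to\infty$ we have $v\to\|\mathcal R\setminus Z_s\|$, and this tends to $V$ as $s\to0$. An infimum over $\Theta$ is at most a prior average. Hence the upper limit of the expression in Theorem 2.4 is at most 0.

### 4.6. Proof of Theorem 2.4: the bound is approached

Fix integers $l\ge2$ and $L\ge3$. Except in Step 2, constants may depend on them.

*Step 1: the design.* Let $\Gamma$ be the triangular lattice whose Voronoi cell at 0 is $H$. Define a fine set and a guard set by
$$F=L^{-1}\Gamma\cap B(0,L),\qquad G=\{y\in\Gamma:L<|y|\le L+3\}.$$
Let $\mathcal B$ be the set of discs that meet $F$ and miss $G$.

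Every disc in $\mathcal B$ lies in $B(0,L+3)$. This is clear if its radius is at most 1. Otherwise, reduce its radius by 1. The smaller disc meets $B(0,L+1)$. It contains no point $p$ with $|p|=L+2$, because $B(p,1)$ contains a point of $G$. So the smaller disc lies in $B(0,L+2)$, which proves the claim.

For a set $T$ containing 0, put
$$\hat r(T)=\Big\{\frac{\#(T\cap F)}{\pi L^2}\Big\}^{1/2},\qquad g(T)=\frac{(1,\ \log\hat r(T))^T}{\#(T\cap F\cap\Gamma)}.$$
Put $g(T)=0$ if $0\notin T$. The probing has three stages.

1. Probe the centers of the $l^2$ grid squares. Let $U$ be the union of the squares with vacant centers.
2. Put $h^2=\|U\|/\{(1-l^{-1})n\}$ and probe $U\cap h\Gamma$. Let $X$ be the set of $x\in h\Gamma$ with $B(x,(L+3)h)\subseteq U$. For $x\in X$, let $I_x$ indicate that $x+hG$ is vacant.
3. For each covered $x\in X$ with $I_x=1$, probe $x+hF$.

Return an arbitrary estimate if $U$ is empty or the budget runs out. Stage 2 uses $(1-l^{-1})n+O(\sqrt n)$ probes. By (4.1), stage 3 uses $O(nh^{2-D})=o(n)$ probes on average. So the budget suffices with probability tending to 1.

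The probes determine
$$\bar g=\sum_{x\in X}I_xg_x\Big/\sum_{x\in X}I_x,\qquad g_x=g\{(Z-x)/h\}.$$
The ratio $\bar g_2/\bar g_1$ is essentially a mean logarithmic radius, as in the estimator of Hill (1975). We correct it for overlap by using its exact mean function.

*Step 2: the mean function.* Until Step 4, treat $U$ as fixed and nonempty. Let $\mu_D$ be the measure $dy\,r^{-D-1}dr$ on discs, and put $\beta=\kappa h^{2-D}$. Given $I_x=1$, the discs meeting $x+hF$ form, after rescaling, a Poisson process on $\mathcal B$ with the finite intensity $\beta\mu_D$.

Classify these discs by their intersection with $F$. The finitely many classes have $\mu_D$-masses that are smooth in $D$. It follows that
$$E(g_x\mid I_x=1)=\beta\,m(\beta,D),$$
where $m=(m_1,m_2)^T$ is a known function, smooth on $\mathbb R\times(1,2)$. With $g_0=g1_{\mathcal B}$ we have $m(0,D)=\int g_0\,d\mu_D$. Define
$$q(D)=\frac{m_2(0,D)}{m_1(0,D)},\qquad\Sigma=\sum_{y\in\Gamma}\Sigma_y,\qquad\Sigma_y=\int g_0(T)\,g_0(T-y)^T\mu_D(dT).$$
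Only finitely many $\Sigma_y$ are nonzero.

We now let $L\to\infty$ in these quantities. Suppose that $T\in\mathcal B$ has radius $r$ and contains 0. Then $T\cap\Gamma\subseteq F$ and $\frac12T\subseteq T\cap B(0,L)$. Counting lattice points gives $\hat r(T)\asymp\max(r,L^{-1})$. Hence, with $C$ independent of $L$,
$$|g_0(T)|\le C(1+|\log r|)/\#(T\cap\Gamma).$$
For each fixed disc containing 0, we have $g_0(T)\to(1,\log r)^T/\#(T\cap\Gamma)$.

Cut the plane of centers into translates of $H$. A disc centered in $H$ meets $\Gamma$ exactly when it contains 0. Therefore, for $\chi\ge0$,
$$\int_{T\ni0}\frac{\chi(r)}{\#(T\cap\Gamma)}\,\mu_D(dT)=\int_0^\infty\chi(r)a(r)r^{-D-1}dr.$$
Dominated convergence now gives, locally uniformly in $D$,
$$m(0,\cdot)\to\binom{M}{-M'},\qquad\partial_Dm(0,\cdot)\to\binom{M'}{-M''},\qquad\Sigma\to\begin{pmatrix}M&-M'\\-M'&M''\end{pmatrix}.$$
In particular $q'\to-J/M$, and
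$$\sigma_L^2:=\frac{(-q,1)\,\Sigma\,(-q,1)^T}{\{m_1(0,D)\,q'(D)\}^2}\to\frac1{J(D)}.\tag{4.15}$$

Let $\mathcal I\subset(1,2)$ be a compact interval whose interior contains all the dimensions in $\Theta$. Take $L$ so large that $m_1(0,\cdot)>0$, $q'<0$ and $\sigma_L>0$ on $\mathcal I$. The map $(\beta,D)\mapsto(\beta m_1,m_2/m_1)$ is injective on $\{0\}\times\mathcal I$. Its derivative there is triangular, with diagonal entries $m_1(0,D)$ and $q'(D)$. It is therefore a diffeomorphism on a neighborhood of that segment.

Define $(\hat\beta,\hat D)$ as the inverse image of $(\bar g_1,\bar g_2/\bar g_1)$ in that neighborhood, and arbitrarily if there is none.

*Step 3: asymptotic normality.* Call a disc *small* if its radius is at most $(L+3)h$, and *large* otherwise. Write $I_x=I_x'I_x''$, where the factors refer to the large and the small discs, respectively. If $I_x'=1$, no large disc meets $x+hF$. Thus
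$$I_x\{g_x-\beta m(\beta,D)\}=I_x'\eta_x,\qquad\eta_x=I_x''\{g_x''-\beta m(\beta,D)\},$$
where $g_x''$ is computed from the small discs alone. We have $E\eta_x=0$.

Compare $\eta_x$ with the centered sum
$$\ell_x=\sum_Tg_0\{(T-x)/h\}-\beta m(0,D)$$
over the small discs. Let $N_x$ be the number of small discs meeting $x+h(F\cup G)$. It is Poisson with mean $O(\beta)$. Inspection of the cases $N_x=0$ and $N_x=1$ shows that
$$|\eta_x-\ell_x|\le C\beta+CN_x1(N_x\ge2).$$
Hence $E|\eta_x-\ell_x|^2=O(\beta^2)$. These differences are centered, are independent of the large discs and have dependence range $O(h)$. It follows that
$$E\Big|\sum_xI_x'(\eta_x-\ell_x)\Big|^2=O(\beta^2h^{-2})=o(\beta h^{-2}).$$

Given the large discs, $\sum I_x'\ell_x$ is a compensated Poisson integral of a uniformly bounded function. Its covariance matrix is
$$\beta\sum_{x,x'\in X}I_x'I_{x'}'\,\Sigma_{(x'-x)/h}.$$
Put $V_U=\|U\setminus Z\|$. Comparing lattice points with their cells by means of (4.1), we find that $h^2\sum I_x$ and, for each fixed $y\in\Gamma$, $h^2\sum_xI_x'I_{x+hy}'$ equal $V_U+o_p(1)$. The covariance matrix is therefore $\beta h^{-2}\{V_U\Sigma+o_p(1)\}$.

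Since $\beta h^{-2}\to\infty$ and the integrand is bounded, the central limit theorem applies conditionally on the large discs. By (4.1), those discs also determine $V_U$ up to $o_p(1)$. On $\{V_U>v\}$, for any $v>0$, the vector $\bar g-\beta m(\beta,D)$ is thus asymptotically conditionally normal, with mean zero and covariance $\beta h^2\Sigma/V_U$.

Linearizing the inverse map of Step 2 gives
$$\hat D-D=\frac{(-q,1)\{\bar g-\beta m(\beta,D)\}}{\beta\,m_1(0,D)\,q'(D)}+o_p(h^{D/2}).$$
Since $h^2/\beta=h^D/\kappa$, the variable $n^{D/4}(\hat D-D)$ is asymptotically conditionally normal with mean zero and variance $1/\omega_U$, where
$$\omega_U=\kappa\,\sigma_L^{-2}(1-l^{-1})^{D/2}\,V_U\|U\|^{-D/2}.$$
All these approximations are uniform in $\theta\in\Theta$.

*Step 4: conclusion.* Stage 1 can select only finitely many sets $U$. By (4.1), the event that it selects a given $U$ differs, with probability $o(1)$, from an event determined by the large discs. Sum the conclusion of Step 3 over $U$, and let $v\to0$. With $\omega_\emptyset=0$, we obtain
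$$P_\theta\{n^{D/4}|\hat D-D|\le z\}\ge P_\theta\big(|\zeta|\le z\,\omega_U^{1/2}\big)-o(1)$$
uniformly in $\theta$, where $U$ is now the random set selected in stage 1.

Finally, (4.1) gives $E\|U\triangle(\mathcal R\setminus Z)\|\le Cl^{D-2}$, with $C$ independent of $l$ and $L$. Hence $V_U\|U\|^{-D/2}\to V^{1-D/2}$ in probability as $l\to\infty$, uniformly in $\theta$. By (4.15), the probability on the right can be brought uniformly as close to $p_\theta(z)$ as we wish by taking $l$ and $L$ large. The lower limit of the expression in Theorem 2.4 is therefore at least 0. ∎
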